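\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\cut}{\mathit{cut}}

\title{DNNFs with imbalanced conjunction are not FPT-sized on CNFs of bounded treewidth: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0<\alpha<1$. A Decomposable Negation Normal Form (\textsc{dnnf}) on $n$ variables is $\alpha$-imbalanced if no conjunction gate has two inputs with more than $n^{\alpha}$ variables each. Razgon (2025) proved that some \textsc{cnf}s of primal treewidth at most $k$ need $\alpha$-imbalanced \emph{Decision} \textsc{dnnf}s of size $n^{\Omega((1-\alpha)\sqrt{k})}$. He left the case of general $\alpha$-imbalanced \textsc{dnnf}s open.

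We give a short, self-contained proof of a stronger statement. For the same \textsc{cnf}s, and for $n$ large enough in terms of $k$ and $\alpha$, every $\alpha$-imbalanced \textsc{dnnf} has size $n^{\Omega((1-\alpha)k)}$. The combinatorial part of the proof rests on the fact that each level of a complete ternary tree has an odd number of vertices.
\end{abstract}

\noindent{\bf Keywords:} \textsc{dnnf}, treewidth, graph bisection, lower bounds.

\section{Introduction}

\subsection{Statement of the result and motivation}

A basic fact of knowledge compilation is that \textsc{cnf}s have \textsc{dnnf}s of \textsc{fpt} size with respect to primal treewidth \cite{Darwiche}. Decomposable conjunction is needed for this: non-deterministic read-once branching programs, which lack it, may require size $n^{\Omega(k)}$ at treewidth $k$ \cite{RazgonAlgo}.

Building on a notion of Lai, Liu and Yin \cite{LLY}, Razgon \cite{Razgon} asked whether \textsc{fpt} size is still possible when each conjunction splits off at most $n^{\alpha}$ variables. For Decision \textsc{dnnf}s he showed that it is not, with a lower bound of $n^{\Omega((1-\alpha)\sqrt{k})}$.\footnote{This is the bound in Theorems 1 and 7 of \cite{Razgon}. The abstract of that paper has $k$ in place of $\sqrt{k}$.} We know of no other proof of this result. Our purpose is to give a simpler one. The new argument also removes the square root and makes no use of determinism.

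\begin{theorem}\label{th:intro}
There is an absolute constant $c>0$ with the following property. For every $k\geq 1$ there is an infinite class ${\bf \Phi}_k$ of \textsc{cnf}s of primal treewidth at most $k$ such that, for every $0<\alpha<1$ and every $\varphi\in{\bf \Phi}_k$ whose number $n$ of variables is large enough in terms of $k$ and $\alpha$, each $\alpha$-imbalanced \textsc{dnnf} or Decision \textsc{dnnf} representing $\varphi$ has size at least $n^{c(1-\alpha)k}$.
\end{theorem}

Theorem \ref{th:intro} contains the main theorem of \cite{Razgon}. It also answers Question 1 of that paper negatively, as conjectured there.

\subsection{Overview of our approach}

We keep the hard instances of \cite{Razgon}: the vertex cover \textsc{cnf}s of the product of a complete ternary tree and a $k$-vertex path. The proof in \cite{Razgon} considers an arbitrary permutation of the vertices and finds a prefix with a large induced matching into large connected parts of the suffix. This requires separate constructions for top-down and bottom-up permutations, followed by an analysis of how a Decision \textsc{dnnf} treats connected sets.

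We use no permutations, matchings or connected sets. We follow a single number, namely how many variables of a gate correspond to \emph{leaves} of the tree. There are three steps.

\begin{enumerate}
\item A vertex set that contains half of the leaf vertices, up to an error of $n^{\alpha}$, has $\Omega((1-\alpha)k\log n)$ outgoing edges.
\item When we walk down from the output of an imbalanced \textsc{dnnf}, we can lose at most $n^{\alpha}$ variables at each conjunction. So every satisfying assignment passes through a wire at which the leaf vertices are split almost evenly.
\item The assignments passing through this wire lie in a rectangle. By the first step, the rectangle separates the ends of many edges, so it contains only an $n^{-\Omega((1-\alpha)k)}$ fraction of the satisfying assignments.
\end{enumerate}

The second and third steps adapt the bottleneck argument that Bova, Capelli, Mengel and Slivovsky \cite{BCMS14} used for expanders, in the rectangle language of \cite{BCMS16}. The third step is essentially theirs and goes back to \cite{RazgonAlgo}. The walk is the mainstream path of \cite{Razgon}, where \cite{BCMS14} is also suggested as a possible tool for the general case.

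The idea of replacing expansion by a particular set size at which a tree is hard to cut comes from Hrube\v{s} and Yehudayoff \cite{HY}. They used it, with binary trees, to separate monotone arithmetic circuits from monotone branching programs. That complete ternary trees are hard to bisect is also known; see \cite[Appendix A]{GKPRW} for an argument with ternary expansions. We need a version that tolerates an error and gains a factor of $k$ in the product, and we obtain it by parity and averaging. All three steps are proved in full below.

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:main} states the three steps as lemmas and derives the lower bound. The second and third steps are proved in Subsections \ref{sec:cover} and \ref{sec:small}, and the first in Section \ref{sec:comb}. Section \ref{sec:conclusion} contains closing remarks.

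\section{Preliminaries}\label{sec:prelim}

\subsection{Assignments and rectangles}

An \emph{assignment} over a finite set $V$ of variables is a map ${\bf g}:V\to\{0,1\}$. For $X\subseteq V$, an \emph{$X$-rectangle} is a set of the form $\{{\bf a}\cup{\bf b}\mid {\bf a}\in\mathcal{A},\ {\bf b}\in\mathcal{B}\}$, where $\mathcal{A}$ and $\mathcal{B}$ are sets of assignments over $X$ and $V\setminus X$, respectively.

\subsection{Graphs and their CNFs}

Let $G$ be a graph without isolated vertices. The \textsc{cnf} $\varphi(G)$ has variables $V(G)$ and one clause $(u\vee v)$ for each edge $\{u,v\}$. Its primal graph is $G$, so its primal treewidth is the treewidth of $G$. We write $\mathcal{S}(G)$ for its set of satisfying assignments. An edge is \emph{cut} by $X\subseteq V(G)$ if exactly one of its ends is in $X$, and $\cut(X)$ is the number of such edges.

For $h,k\geq 1$, let $T[h]$ be the complete rooted ternary tree with $3^h$ leaves. The graph $T[h,k]$ has vertex set $V(T[h])\times[k]$. Its edges join $(t,i)$ to $(t',i)$ whenever $\{t,t'\}\in E(T[h])$, and $(t,i)$ to $(t,i+1)$ whenever $i<k$. The copy of $T[h]$ on $V(T[h])\times\{i\}$ is called \emph{layer} $i$. The graph has maximum degree at most $6$, and its number of vertices is
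\begin{equation}\label{eq:n}
n=k\cdot\frac{3^{h+1}-1}{2}\leq\frac32\cdot k3^h.
\end{equation}
Its treewidth is at most $2k-1$. Indeed, $T[h]$ becomes a tree decomposition if the root $r$ gets the bag $\{r\}\times[k]$ and each other node $t$ gets the bag $\{t,\mathit{parent}(t)\}\times[k]$.

\subsection{DNNFs and Decision DNNFs}

Consider a circuit $B$ with one output gate, whose source gates are literals or constants and whose other gates are binary conjunctions or disjunctions. For a gate $t$, let $\Var(t)$ be the set of variables occurring in the subcircuit with output $t$. The circuit \emph{represents} a \textsc{cnf} if the two have the same variables and the same satisfying assignments. Its \emph{size} $|B|$ is its number of wires, which is at most twice its number of gates.

\begin{definition}
The circuit $B$ is a \textsc{dnnf} if the two inputs of each conjunction have disjoint sets of variables. Let $B$ have $n$ variables. A gate $t$ is \emph{small} if $|\Var(t)|\leq n^{\alpha}$, and $B$ is \emph{$\alpha$-imbalanced} if each conjunction has at most one input that is not small.
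\end{definition}

\begin{remark}
Fan-in two is no loss of generality. A gate with more inputs can be replaced by a chain of binary gates that takes in the inputs one at a time, starting with one that has the most variables. This keeps the circuit $\alpha$-imbalanced and at most doubles the number of wires.
\end{remark}

A \emph{Decision} \textsc{dnnf}, called a $\wedge_d$-\textsc{fbdd} in \cite{Razgon}, is built from constants, binary conjunction nodes whose children have disjoint sets of variables, and decision nodes. A decision node tests a variable $x$ that occurs in neither of the subdiagrams rooted at its children $u_0,u_1$, and it computes
\begin{equation}\label{eq:decision}
(\neg x\wedge u_0)\vee(x\wedge u_1).
\end{equation}
The size of a Decision \textsc{dnnf} is its number of nodes. It is $\alpha$-imbalanced if its conjunction nodes satisfy the condition above.

\begin{proposition}\label{prop:decision}
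An $\alpha$-imbalanced Decision \textsc{dnnf} with $m$ nodes is equivalent to an $\alpha$-imbalanced \textsc{dnnf} with at most $6m$ wires.
\end{proposition}

\begin{proof}
Replace each decision node by the three binary gates in \eqref{eq:decision}. The variable sets of the old nodes do not change. Each new conjunction has inputs with disjoint variable sets, and one of these inputs is a literal, which is small.
\end{proof}

\section{An XP lower bound for imbalanced DNNFs}\label{sec:main}

From now on, $0<\alpha<1$, $G=T[h,k]$ with $h,k\geq1$, and $n=|V(G)|$. Put $\gamma=\frac16\log_3\frac{65}{64}>0$.

\begin{theorem}\label{th:main}
Suppose that $k^2\log_3 n\leq n^{\alpha}$. Then each $\alpha$-imbalanced \textsc{dnnf} $B$ representing $\varphi(G)$ satisfies
\[
|B|\geq\left(n^{1-\alpha}/6\right)^{\gamma k}.
\]
\end{theorem}

For fixed $k$ and $\alpha$, the assumption holds for all large $h$. So Theorem \ref{th:main} and Proposition \ref{prop:decision} also give Theorem 7 of \cite{Razgon}, which is the form of the result specific to $T[h,k]$.

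\begin{definition}
Let $L$ be the set of the $k3^h$ vertices $(t,i)$ of $G$ for which $t$ is a leaf of $T[h]$. The \emph{discrepancy} of $X\subseteq V(G)$ is
\[
d(X)=|L\cap X|-|L\setminus X|.
\]
We call $X$ a \emph{near-half} if $|d(X)|\leq 2n^{\alpha}$.
\end{definition}

The next three lemmas are the three steps of the overview.

\begin{lemma}\label{lem:cut}
If $k^2\log_3 n\leq n^{\alpha}$, then each near-half $X$ satisfies $\cut(X)\geq k\log_3(n^{1-\alpha}/6)$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $B$ be an $\alpha$-imbalanced \textsc{dnnf} representing $\varphi(G)$. Then $\mathcal{S}(G)$ is a union of at most $|B|$ sets, each of which is an $X$-rectangle for some near-half $X$ (depending on the set).
\end{lemma}

\begin{lemma}\label{lem:small}
For each $X\subseteq V(G)$ and each $X$-rectangle $\mathcal{R}\subseteq\mathcal{S}(G)$, we have $|\mathcal{R}|\leq(64/65)^{\cut(X)/6}\,|\mathcal{S}(G)|$.
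\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $y=n^{1-\alpha}/6$. By Lemmas \ref{lem:cut} and \ref{lem:small}, each rectangle given by Lemma \ref{lem:cover} contains at most a fraction
\[
(64/65)^{(k/6)\log_3 y}=y^{-\gamma k}
\]
of the non-empty set $\mathcal{S}(G)$. At most $|B|$ such rectangles cover this set, so $|B|\geq y^{\gamma k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:intro}]
Let $k'=\lceil k/2\rceil$ and ${\bf \Phi}_k=\{\varphi(T[h,k'])\mid h\geq1\}$. These \textsc{cnf}s have primal treewidth at most $2k'-1\leq k$. For large $n$, Theorem \ref{th:main} and Proposition \ref{prop:decision} give the lower bound $\frac16(n^{1-\alpha}/6)^{\gamma k'}$ in both models. Since $k'>k/3$, this is at least $n^{\gamma(1-\alpha)k/3}$ once $n$ is large enough in terms of $k$ and $\alpha$. Take $c=\gamma/3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{sec:cover}

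For each ${\bf g}\in\mathcal{S}(G)$, fix a walk $P({\bf g})$ from the output of $B$ to a source gate, as follows. At a disjunction, move to an input satisfied by ${\bf g}$. At a conjunction, move to an input such that the \emph{other} input is small. Then ${\bf g}$ satisfies every gate of $P({\bf g})$.

The variable set of the output has discrepancy $|L|>0$. That of a source gate has discrepancy at most $2-|L|<0$. Hence some step of $P({\bf g})$ goes from a gate $t$ to an input $s$ of $t$ with
\[
d(\Var(s))<0\leq d(\Var(t)).
\]
Let $e({\bf g})$ be the wire used in this step.

Fix a wire $e$, with ends $s$ and $t$ as above, for which $\mathcal{H}=\{{\bf g}\in\mathcal{S}(G)\mid e({\bf g})=e\}$ is non-empty. It suffices to find a near-half $X$ and an $X$-rectangle $\mathcal{R}$ with $\mathcal{H}\subseteq\mathcal{R}\subseteq\mathcal{S}(G)$. Adding one vertex to a set raises its discrepancy by $0$ or $2$, so we can choose a near-half $X$ as follows.
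\begin{itemize}
\item If $t$ is a conjunction, let $X=\Var(t)$. It has at most $n^{\alpha}$ elements outside $\Var(s)$, so $0\leq d(X)<2n^{\alpha}$.
\item If $t$ is a disjunction, add elements of $\Var(t)$ to $\Var(s)$ one at a time until the discrepancy is non-negative, and let $X$ be the result. Then $0\leq d(X)<2$.
\end{itemize}

Let $\mathcal{R}$ consist of all assignments ${\bf f}$ that agree with some ${\bf g}\in\mathcal{H}$ on $X$ and with some ${\bf g}'\in\mathcal{H}$ outside $X$. This is an $X$-rectangle containing $\mathcal{H}$. We show that each such ${\bf f}$ satisfies $B$.

First, ${\bf f}$ satisfies $t$. For a conjunction, this holds because ${\bf f}$ agrees with ${\bf g}$ on $\Var(t)$. For a disjunction, ${\bf f}$ agrees with ${\bf g}$ on $\Var(s)$ and therefore satisfies the input $s$.

Now follow $P({\bf g}')$ backwards from $t$ to the output, and suppose that ${\bf f}$ satisfies the current gate $u$. If the next gate is a disjunction, then ${\bf f}$ satisfies it. If it is a conjunction, then its other input $u'$ is satisfied by ${\bf g}'$, and $\Var(u')$ is disjoint from $\Var(u)\supseteq\Var(t)\supseteq X$. Thus ${\bf f}$ agrees with ${\bf g}'$ on $\Var(u')$, so it satisfies $u'$ and hence the conjunction. By induction, ${\bf f}$ satisfies the output. \qed

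\subsection{Proof of Lemma \ref{lem:small}}\label{sec:small}

We follow \cite[Theorems 2 and 3]{BCMS14}. Let $v_1,\dots,v_q$ be the vertices that are set to $1$ by all members of $\mathcal{R}$. Every edge $\{u,v\}$ with $u\in X$ and $v\notin X$ has an end among them. Otherwise one member of $\mathcal{R}$ sets $u$ to $0$ and one sets $v$ to $0$, and combining the first on $X$ with the second outside $X$ gives a member of $\mathcal{R}$ that falsifies $(u\vee v)$. As degrees are at most $6$, we get $q\geq\cut(X)/6$.

Let $\mathcal{S}_i$ be the set of satisfying assignments that set $v_1,\dots,v_i$ to $1$. Thus $\mathcal{S}_0=\mathcal{S}(G)$ and $\mathcal{R}\subseteq\mathcal{S}_q$. For $1\leq i\leq q$, take a member of $\mathcal{S}_i$, set $v_i$ to $0$, and set all neighbours of $v_i$ to $1$. The result still satisfies $\varphi(G)$ and lies in $\mathcal{S}_{i-1}\setminus\mathcal{S}_i$. Only the old values of the neighbours are forgotten, so each result has at most $2^6$ preimages. Therefore
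\[
|\mathcal{S}_i|\leq64\,(|\mathcal{S}_{i-1}|-|\mathcal{S}_i|),
\]
that is, $|\mathcal{S}_i|\leq\frac{64}{65}|\mathcal{S}_{i-1}|$. It follows that $|\mathcal{R}|\leq(64/65)^q|\mathcal{S}(G)|$. \qed

\section{Proof of Lemma \ref{lem:cut}}\label{sec:comb}

We first treat a single layer.

\begin{lemma}\label{lem:tree}
Label the vertices of $T[h]$ with $+1$ and $-1$, and let $m$ be the number of edges whose ends have different labels. Then the sum of the labels of the leaves has absolute value at least $3^{h-m}$.
\end{lemma}

\begin{proof}
Let $s_j$ be the sum of the labels at depth $j$. It has $3^j$ terms, so it is odd, and hence $|s_j|\geq1$. For $1\leq j\leq h$, let $m_j$ be the number of vertices at depth $j$ labelled differently from their parent. Each parent has three children, so $|s_j-3s_{j-1}|\leq2m_j$. Therefore
\[
3|s_{j-1}|\leq|s_j|+2m_j\leq(1+2m_j)|s_j|\leq3^{m_j}|s_j|.
\]
Chaining these inequalities, with $|s_0|=1$ and $\sum_j m_j=m$, gives $3^h\leq3^m|s_h|$.
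\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $b=\cut(X)$. If $b>k\log_3 n$, there is nothing to prove. So we may assume that $kb\leq k^2\log_3 n\leq n^{\alpha}$.

Label the vertices in $X$ with $+1$ and the others with $-1$. Let $d_i$ be the sum of the labels of the leaves of layer $i$, so that $d(X)=d_1+\dots+d_k$. If a leaf $t$ has different labels in two layers, then the path on $\{t\}\times[k]$ contains a cut edge. These paths are disjoint, so there are at most $b$ such leaves. Hence $|d_i-d_j|\leq2b$ for all $i$ and $j$.

Some layer $i$ contains at most $b/k$ cut edges. Lemma \ref{lem:tree}, applied to this layer, gives
\[
k3^{h-b/k}\leq k|d_i|\leq|d(X)|+\sum_{j=1}^k|d_i-d_j|\leq2n^{\alpha}+2kb\leq4n^{\alpha}.
\]
By \eqref{eq:n}, $k3^h\geq2n/3$. Thus $3^{b/k}\geq n^{1-\alpha}/6$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Imbalance enters the proof at one point only: a conjunction on the walk cannot jump over the range of near-halves. An unrestricted \textsc{dnnf} can make such a jump, for example from two thirds of the leaf vertices to one third, and both of these proportions are attained by sets that cut just $k$ edges. This is why the argument does not conflict with the \textsc{fpt} upper bound of \cite{Darwiche}.

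The obstacle to general \textsc{dnnf}s described in \cite{Razgon} is that non-determinism lets a conjunction split a connected set of unfixed variables. It does not arise here, because Lemma \ref{lem:cut} applies to every near-half, whatever its shape. For the same reason, we neither use nor reprove the lemma of \cite{Razgon} on target triples. The non-local width parameter behind that lemma remains a separate subject of study.

\end{document}
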